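# Structural Controllability of Switched Linear Ensembles over Multi-dimensional Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Li, Du, Sinopoli and Chen characterized the sparsity patterns that admit a controllable ensemble of finitely many switched linear systems with $k$ subsystems. We extend their theorem to continuum ensembles. For $k\ge2$ we give a necessary and sufficient condition for structural controllability over any compact subset of $\mathbb R^d$ with nonempty interior. For every $k\geq1$ we do the same over any compact subset of the line. Besides accessibility and a Hall-type inequality, a third condition appears: $d$ cannot exceed the number of algebraically independent traces carried by any source component of the digraph. This number can be computed in randomized polynomial time, and it has a graph formula once $k$ is at least the largest in-degree plus the largest out-degree of the component. For infinite subsets of the line, we also show that one fixed switching signal with at most $n-1$ switches suffices, where $n$ is the dimension of an individual system. This bound is sharp for $k\ge2$.

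## 1 Introduction

In ensemble control, one input steers a whole family of uncoupled systems. The family is indexed by a parameter, which in many applications ranges over a continuum and has several coordinates. The structural problem asks which zero patterns of the system matrices allow such a family to be controllable.

For time-invariant ensembles over an interval, Chen [2] showed that a pattern works exactly when its digraph is accessible and its state nodes can be covered by disjoint cycles. He also showed that no real-analytic time-invariant ensemble is uniformly controllable over a set with interior in $\mathbb R^d$, $d\ge2$ [3]. Yin, Li, Du, Sinopoli and Chen [1] then allowed switching among $k$ subsystems. Their main theorem characterizes structural controllability for $q<\infty$ individual systems, and they determine when one $k$ serves every finite $q$.

These finite results do not decide whether a single continuum ensemble can be controlled. We will see that a pattern can pass the test of [1] for every $q$ and still fail over a cube. Our contributions are the following.

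1. Theorem 1 characterizes structural controllability over compact subsets of the line for $k\ge1$, and over compact subsets of $\mathbb R^d$ with nonempty interior for $k\ge2$. It contains the main theorem of [1] and the characterization of [2]. It identifies the exact number $\delta_k$ of parameters that a pattern can support.
2. Theorem 2 shows that, for infinite subsets of the line, the same condition gives controllability with a fixed signal having at most $n-r$ switches. Here $r\ge1$ is the largest number of state nodes covered by disjoint cycles. The same bound serves all finite $q$ at once, and it is sharp for $k\ge2$.
3. Theorem 3 gives a randomized polynomial algorithm for $\delta_k$, and a graph formula when $k$ is large relative to the degrees.

Structural controllability goes back to Lin [4], and the case of one switched system is treated in [5]. One switching signal suffices for a controllable finite-dimensional system [6], but the length of that signal depends on the state dimension, which for an ensemble is $nq$. Recent work on sparse ensembles concerns the weaker notion of averaged controllability, without switching [7].

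Several of our tools come from earlier work. Spectral separation and polynomial approximation are standard for time-invariant ensembles [8, 9]. Bounding the dimension of the parameter space through eigenvalue multiplicities appears in [10], and we replace eigenvalues by traces of matrix products, the classical invariants of matrix tuples [11]. We also use the uniqueness argument for minimal realizations of noncommutative series [12]. The main new step shows that, for a generic sparse tuple, a single Perron eigenvector in each source component recovers all traces of that component, and that these eigenvectors together generate the state space.

Section 2 contains preliminaries and Section 3 states the results. Sections 4, 5 and 6 prove the three theorems, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Switched linear ensemble systems

Let $P$ be a nonempty compact metric space, and let $X:=C(P,\mathbb R^n)$ carry the supremum norm. We consider

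$$\dot x(t,p)=A_{\sigma(t)}(p)\,x(t,p)+B_{\sigma(t)}(p)\,u(t),\qquad p\in P. \tag{1}$$

The maps $A_\ell:P\to\mathbb R^{n\times n}$ and $B_\ell:P\to\mathbb R^{n\times m}$, $\ell=1,\dots,k$, are continuous. The input $u$ is integrable, and the signal $\sigma$ takes values in $\{1,\dots,k\}$ and has finitely many switches. Neither depends on $p$.

System (1) is *controllable* on $[0,T]$ if, for all $x^0,x^*\in X$ and $\varepsilon>0$, some pair $(\sigma,u)$ steers $x^0$ to within $\varepsilon$ of $x^*$ at time $T$. By the Tietze extension theorem, controllability passes to closed subsets of $P$.

For a word $w=\ell_1\cdots\ell_j$, put $A_w:=A_{\ell_1}\cdots A_{\ell_j}$, with $A_\varnothing=I$. A subspace is *invariant* if every $A_\ell$ preserves it. A set *generates* the smallest invariant subspace containing it. Let $W$ be the smallest closed invariant subspace of $X$ containing the columns of all $B_\ell$. The next lemma combines the criteria of [6] and [13].

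**Lemma 1.** *For each $T>0$, the closure of the set reachable from $0$ at time $T$ is $W$. System (1) is controllable on $[0,T]$ if and only if $W=X$.*

*Proof.* Trajectories starting at $0$ stay in $W$. Let $K$ be the set of $y\in X$ that can be approached from $0$ arbitrarily closely in arbitrarily short time. The transition operator over time $h$ tends to the identity as $h\to0$, uniformly in $\sigma$. So if $y\in K$, any state $x$ can be brought arbitrarily close to $x+y$ in arbitrarily short time. It follows that $K$ is a closed subspace.

The inputs $e_j/h$ on $[0,h]$ show that $K$ contains the columns of each $B_\ell$. Given $y\in K$, approach $y/h$, run subsystem $\ell$ without input for time $h$, and then add $-y/h$. In time less than $2h$ we come arbitrarily close to $(e^{hA_\ell}-I)y/h$. Hence $A_\ell y\in K$, and $K=W$.

Finally, suppose $x^*-e^{TA_1}x^0\in W$. Run subsystem 1 without input until shortly before $T$, and add this vector in the remaining time. This proves both claims. ∎

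For finite $P$, the condition $W=X$ is also the criterion for exact controllability [6]. Our definition therefore agrees with that of [1].

**Lemma 2.** *Let $M\in C(P,\mathbb R^{n\times n})$. Suppose that the interiors of finitely many disjoint closed discs contain the spectra of all $M(p)$. Let $\Pi(p)$ be the spectral projection belonging to one disc. Then multiplication by $\Pi$ preserves the complexification of every closed $M$-invariant subspace of $X$.*

*Proof.* By Runge's theorem, polynomials approximate the indicator of that disc uniformly on the union of the discs. By the Cauchy integral formula, their values at $M(p)$ converge to $\Pi(p)$ uniformly in $p$. ∎

### 2.2 Sparsity pattern, graph representation, and traces

A *sparsity pattern* $\mathbb S=\mathbb S_A\times\mathbb S_B$ is a space of pairs $(A,B)$ in which some entries are zero and the others, the $\star$-entries, are free. Its digraph $G$ has state nodes $V^\alpha=\{\alpha_1,\dots,\alpha_n\}$ and control nodes $\beta_1,\dots,\beta_m$. A $\star$ in position $(i,j)$ gives the edge $\alpha_j\to\alpha_i$ if it lies in $A$, and the edge $\beta_j\to\alpha_i$ if it lies in $B$. We identify $\alpha_i$ with $i$.

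For $V'\subseteq V^\alpha$, let $N^\alpha_{\rm in}(V')$ and $N^\beta_{\rm in}(V')$ be its sets of state and control in-neighbors. Let $G^\alpha$ be the subgraph induced by $V^\alpha$. Let $r$ be the largest number of nodes covered by node-disjoint cycles of $G^\alpha$.

A *source component* is a strong component $C$ of $G^\alpha$ that no edge enters from another state node. Every nonempty set of state nodes that is closed under taking in-neighbors in $G^\alpha$ contains a source component.

Let $\mathbb S_C$ be the principal block of $\mathbb S_A$ on $C$. For a tuple $A=(A_1,\dots,A_k)\in\mathbb S_C^k$, put $\tau_w(A):=\operatorname{tr}A_w$, and define

$$\delta_k(C):=\max_{A\in\mathbb S_C^k}\dim\operatorname{span}\{d\tau_w(A): w\text{ a word}\},\qquad \delta_k(\mathbb S):=\min_{C\text{ source}}\delta_k(C).$$

The maximum is attained at almost every $A$, and it equals the number of algebraically independent polynomials among the $\tau_w$. It is nondecreasing in $k$.

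We use two standard facts, valid over $\mathbb R$ and over $\mathbb C$.

* **(T1)** There is a finite set of words whose traces determine all the others. This is Hilbert's basis theorem, applied to the polynomials $\tau_w(A)-\tau_w(A')$.
* **(T2)** Two tuples with equal traces of all words have the same composition factors, as modules over the free algebra on $k$ letters [14, §7].

## 3 Main Results

### 3.1 Necessary and sufficient condition

**Definition 1.** The pattern $\mathbb S$ is *structurally controllable for $(k,P)$* if there is a controllable system (1) with $(A_\ell(p),B_\ell(p))\in\mathbb S$ for all $\ell$ and $p$.

Let $q\in\mathbb N\cup\{\infty\}$ be the number of points of $P$, and let $d$ be its covering dimension. Call $P$ *flat* if $d<\infty$ and $P$ is homeomorphic to a subset of $\mathbb R^{\max(d,1)}$. Finite sets, compact subsets of the line, and compact subsets of $\mathbb R^d$ with nonempty interior are all flat.

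**Theorem 1.** *Let $P$ be flat, and suppose that $k\ge2$ or $d\le1$. Then $\mathbb S$ is structurally controllable for $(k,P)$ if and only if the following hold:*

1. *Every state node can be reached by a path from a control node.*
2. *For every $V'\subseteq V^\alpha$, with the convention $k/\infty=0$,*
$$\frac kq\,|N^\beta_{\rm in}(V')|+k\,|N^\alpha_{\rm in}(V')|\ge|V'|.$$
3. *$d\le\delta_k(\mathbb S)$.*

*Moreover, the three items are necessary for every $k$ and every compact metric space $P$. If $k\geq2$ and $P$ embeds in $\mathbb R^{\delta_k(\mathbb S)}$, then items 1 and 2 are sufficient, whether or not $P$ is flat.*

For finite $P$, item 3 is automatic, and Theorem 1 of [1] states that items 1 and 2 are necessary and sufficient. We use that result as given. For infinite $P$, item 2 reads

$$k\,|N^\alpha_{\rm in}(V')|\ge|V'|\qquad\text{for all }V'\subseteq V^\alpha. \tag{2}$$

Condition (2) forces each source component to contain a cycle, so it implies $r\ge1$ and $\delta_k(\mathbb S)\ge1$. For $k=1$ and $P=[0,1]$, Hall's theorem turns (2) into the cycle-cover condition of [2].

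**Example.** Let $G^\alpha$ be a directed cycle on $n$ nodes, one of which receives an input. This pattern passes the test of [1] for all $k$ and $q$. Theorem 3 below gives $\delta_k=(k-1)n+1$ for $k\ge2$. Thus two subsystems can control an ensemble over $[0,1]^{n+1}$, but no ensemble over $[0,1]^{n+2}$.

**Remark 1.** The excluded case $k=1$, $d\ge2$ involves no switching, and there we prove only necessity. If $P\subset\mathbb R^d$ has nonempty interior, no real-analytic ensemble is controllable in that case [3]. For infinite $P$, the ensembles we construct have $A_\ell$ affine in the Euclidean coordinates of $p$ and $B_\ell$ constant. So on such sets the problem with real-analytic coefficients is settled for every $k$.

### 3.2 Infinite ensembles with finitely many switches

Definition 1 lets the signal depend on the target and on the accuracy. With one parameter, this freedom is not needed.

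**Theorem 2.** *Let $k\ge1$ and $T>0$, and suppose that $\mathbb S$ satisfies item 1 and (2). There is a signal $\sigma$ on $[0,T]$ with at most $n-r$ switches and the following property. For every compact $P\subset\mathbb R$, some ensemble over $P$ with pattern $\mathbb S$ is controllable using $\sigma$ alone. For finite $P$ the controllability is exact.*

*If $P$ is infinite, any single signal that makes an ensemble with pattern $\mathbb S$ controllable has at least $n/r-1$ switches. For all $k\ge2$ and $1\le r\le n$, there is a pattern satisfying the hypotheses for which it needs $n-r$ switches.*

### 3.3 Graph formula and polynomial algorithm

Let $C$ be a source component with $e(C)\ge1$ edges, self-loops included. Take all neighborhoods inside $C$, and let $\Delta_{\rm in}$ and $\Delta_{\rm out}$ be the largest in-degree and out-degree. Let $\mu(C)$ count the ordered pairs $(a,b)$ of nodes of $C$, with $a=b$ allowed, such that

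$$N_{\rm in}(b)\subseteq N_{\rm in}(a)\quad\text{and}\quad N_{\rm out}(a)\subseteq N_{\rm out}(b). \tag{3}$$

**Theorem 3.** *If $k\ge\Delta_{\rm in}+\Delta_{\rm out}$, then*

$$\delta_k(C)=k\,e(C)-\mu(C)+1.$$

*For every $k$, a randomized algorithm computes $\delta_k(C)$ in time polynomial in $n$ and $\log k$. It never overestimates, and it is correct with probability at least $1/2$.*

Items 1 and 2 can be checked by graph search and maximum flow, as in [1]. Hence all of Theorem 1 can be tested in randomized polynomial time.

**Corollary 1.** *Suppose that item 1 holds and every state node has a state in-neighbor. Then $\mathbb S$ is structurally controllable for $(k,P)$ for some $k$ if and only if $P$ has finite dimension. If $P$ is flat and*

$$\kappa:=\max_{C\text{ source}}\left\lceil\frac{d+\mu(C)-1}{e(C)}\right\rceil>2n,$$

*then the least such $k$ is $\kappa$.*

*Proof.* For $k\ge2n$, both (2) and the formula of Theorem 3 hold, so $\delta_k(\mathbb S)\to\infty$. A compact metric space of dimension $d$ embeds in $\mathbb R^{2d+1}$ [15, Ch. V]. The first claim now follows from Theorem 1. For the second, note that $\delta_{\kappa-1}(\mathbb S)<d\le\delta_\kappa(\mathbb S)$. ∎

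## 4 Proof of Theorem 1

### 4.1 Necessity

Let (1) be controllable. Its restrictions to finite subsets of $P$ are controllable, so [1] gives items 1 and 2. If $P$ is infinite, we let the size of the subset tend to infinity.

For item 3, fix a source component $C$ with $c$ nodes. The coordinates in $C$ obey an equation of the form (1) on their own, and this smaller ensemble is controllable. Let $\tau$ be a finite list of traces as in (T1). Let $\chi(p)$ be the value of $\tau$ at the $C$-blocks of $A_1(p),\dots,A_k(p)$.

We claim that every fiber of $\chi$ has at most $kmc^2$ points. Take distinct points $p_1,\dots,p_s$ in one fiber. Let $M_i$ be $\mathbb R^c$, regarded as a module over the free algebra through the blocks at $p_i$. By Lemma 1, the $km$ input columns generate $M_1\oplus\dots\oplus M_s$.

Choose a simple quotient of each $M_i$. By (T2), these quotients fall into at most $c$ isomorphism classes. If the class of $L$ occurs $s_L$ times, then $km$ elements generate $L^{s_L}$. The algebra acts on $L^{s_L}$ through a subalgebra of $\operatorname{End}_{\mathbb R}(L)$, so each element generates a subspace of dimension at most $(\dim L)^2$. Hence $s_L\le km\dim L\le kmc$, which proves the claim.

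A continuous map between compact metric spaces with finite fibers cannot lower dimension [15, Theorem VI 7]. Thus $d\le\dim\chi(P)$. The set $\chi(P)$ lies in the semialgebraic set $\tau(\mathbb S_C^k)$. The dimension of that set is the maximal rank of $d\tau$ (see [16]), which is at most $\delta_k(C)$. This proves item 3.

### 4.2 Generic sparse matrices

In this subsection and the next, matrices do not depend on $p$. Eigenvectors may be complex. Part (a) of the next lemma is classical in structural system theory.

**Lemma 3.** *Every $M\in\mathbb S_A$ has at most $r$ nonzero eigenvalues, counted with multiplicity. For almost every $M\in\mathbb S_A$:*

*(a) there are exactly $r$ nonzero eigenvalues, and they are simple;*

*(b) the support of each left eigenvector with nonzero eigenvalue is closed under taking in-neighbors in $G^\alpha$.*

*Proof.* Expanding the determinant over families of disjoint cycles gives $\det(\lambda I-M)=\lambda^{n-r}g(\lambda)$, with $g$ monic of degree $r$. If $M$ is supported on disjoint cycles covering $r$ nodes, suitable weights make the roots of $g$ distinct and nonzero. So the product of $g(0)$ and the discriminant of $g$ is a nonzero polynomial in $M$. This proves (a).

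For (b), suppose that such an eigenvector $y$ has support $J$, and that $j\notin J$ is an in-neighbor of $J$. Then $y_J$ is a left eigenvector of $M_{JJ}$ with nonzero eigenvalue, and $y_J^\top M_{Jj}=0$. By (a), almost every $M_{JJ}$ has only finitely many such eigenlines. The column $M_{Jj}$ has a free entry, and $y_J$ has no zero entry. By Fubini's theorem, the equation holds only on a null set. ∎

**Lemma 4.** *If (2) holds, then $\operatorname{im}A_1^n$ generates $\mathbb R^n$ for almost every $A\in\mathbb S_A^k$.*

*Proof.* It suffices to find one tuple for which the columns of the matrices $A_wA_1^n$, $|w|=n$, span $\mathbb R^n$.

By (2) and Hall's theorem, there is an injective map $i\mapsto(\pi(i),\ell(i))$ from $V^\alpha$ to $V^\alpha\times\{1,\dots,k\}$ such that $\pi(i)$ is an in-neighbor of $i$. With $E_{ij}=e_ie_j^\top$, put

$$A_\ell:=\sum_{i:\,\ell(i)=\ell}E_{i,\pi(i)},\qquad M:=\sum_\ell A_\ell .$$

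Injectivity gives $A_{\ell(i)}e_{\pi(i)}=e_i$. Therefore $\sum_{|w|=n}A_w\mathbb R^n=\mathbb R^n$.

Let $Z$ be the set of periodic points of $\pi$, and let $U:=\{x:x_Z=0\}$. We have $(M^nx)_i=x_{\pi^n(i)}$, and $\pi$ permutes $Z$. Hence $\mathbb R^n=\operatorname{im}M^n+U$.

For $|w|=n$, the entry $(A_wx)_i$ is either $0$ or $x_{\pi^n(i)}$. Since $\pi^n(i)\in Z$, we get $A_wU=0$. Consequently

$$\mathbb R^n=\sum_{|w|=n}A_w\operatorname{im}M^n .$$

Replacing $A_1$ by $M$ does not change the span of the products of length $n$, and it gives the required tuple. ∎

**Lemma 5.** *Let $k\ge2$. For almost every $A\in\mathbb S_A^k$, the following holds. If $y$ and $v$ are left and right eigenvectors of $A_1$ with nonzero eigenvalues, and their supports meet, then $y^\top A_2v\ne0$.*

*Proof.* Let $j$ lie in both supports. Since $(y^\top A_1)_j\ne0$, there is a $\star$-entry $(i,j)$ with $y_i\ne0$. So $A_2\mapsto y^\top A_2v$ is a nonzero linear map on $\mathbb S_A$. For almost every $A_1$, there are finitely many pairs $(y,v)$ up to scaling. Fubini's theorem finishes the proof. ∎

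We use Lemma 5 through the following observation. Spectral projections of $A_1$ are polynomials in $A_1$. So if $y^\top A_2v\ne0$ and $y$ belongs to a simple eigenvalue, then every complex invariant subspace containing $v$ contains the right eigenvector for that eigenvalue.

### 4.3 Recovering the traces from the Perron vectors

Throughout this subsection, $G^\alpha$ is strongly connected and has at least one edge. Call a tuple *positive* if all its $\star$-entries are positive. Define the invariant subspace

$$\mathcal N(A):=\{x: A_1^nA_wx=0\text{ for all words }w\}.$$

The matrix $A_1$ is nilpotent on $\mathcal N(A)$. We show that, generically, this subspace contributes to no trace.

**Lemma 6.** *On a nonempty Zariski-open set of tuples, $\operatorname{tr}(A_w|_{\mathcal N(A)})=0$ for every nonempty word $w$.*

*Proof.* We work over $\mathbb C$. Words of length at most $n$ suffice in the definition, so $\mathcal N(A)$ is the kernel of a matrix that is polynomial in $A$. Let $O$ be the Zariski-open set on which this matrix has maximal rank. On $O$, the function

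$$g_w(A):=\operatorname{tr}(A_w|_{\mathcal N(A)})$$

is rational and regular. It is homogeneous of degree $|w|$, and $|g_w(A)|\le n\|A_w\|$.

Fix a positive $A\in O$, a $\star$-entry $(i,j)$, and real numbers $c_1,\dots,c_k$ with $c_1=1$. Put $A_\ell(t):=A_\ell+tc_\ell E_{ij}$. The function $g_w(A(t))$ is rational in $t$ and locally bounded on $\mathbb C$, so it is a polynomial. We show that it is bounded as $t\to\infty$.

The rational curve $t\mapsto\mathcal N(A(t))$ in the Grassmannian extends to $t=\infty$. So there is a matrix $Q(t)$, holomorphic and invertible at $\infty$, whose first columns form a basis of $\mathcal N(A(t))$ for large $t$. Split $Q^{-1}e_i=(a_1;a_2)$ and $e_j^\top Q=(b_1^\top,b_2^\top)$ accordingly. Then

$$Q^{-1}A_\ell(t)Q=O(1)+c_\ell\,t\begin{bmatrix}a_1b_1^\top&a_1b_2^\top\\ a_2b_1^\top&a_2b_2^\top\end{bmatrix}.$$

The lower left block of the left side vanishes. Taking $\ell=1$, we see that $t\,a_2b_1^\top$ is bounded. Hence $a_2(\infty)=0$ or $b_1(\infty)=0$.

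Suppose that $a_2(\infty)=0$. Then $a_2=O(1/t)$, so the lower right block for $\ell=1$ is bounded. The upper left block for $\ell=1$ is nilpotent. Therefore every $\operatorname{tr}A_1(t)^L$ is bounded. But the edge $j\to i$ lies on a cycle, say of length $L$, and positivity makes $\operatorname{tr}A_1(t)^L$ a nonconstant polynomial. This is a contradiction.

Hence $b_1=O(1/t)$, and the upper left blocks are bounded for all $\ell$. So $g_w(A(t))$ is bounded, and therefore constant.

The directions $(c_\ell E_{ij})_\ell$ with $c_1=1$ span the space of tuples. Thus $dg_w$ vanishes at all positive points of $O$, and these are Zariski dense. So $g_w$ is constant. Being homogeneous of positive degree, it is zero. ∎

For positive $A$, let $y$ and $v$ be the left and right Perron vectors of $A_1$, normalized by $y^\top v=1$. Put

$$f_w(A):=y^\top A_wv .$$

**Lemma 7.** *Let $k\ge2$, and suppose that (2) holds. Almost every positive tuple has a neighborhood $\Omega$ with the following property. If $A,A'\in\Omega$ and $f_w(A)=f_w(A')$ for all $w$, then $\tau_w(A)=\tau_w(A')$ for all $w$.*

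*Proof.* Take a positive tuple satisfying Lemmas 3–6, with Lemma 3 applied to $A_1$. By strong connectivity, the left eigenvectors with nonzero eigenvalues have full support, so Lemma 5 applies to every pair of eigenvectors with nonzero eigenvalues. All these properties persist on a neighborhood $\Omega$ of positive tuples.

Let $A\in\Omega$. By Lemma 5, the subspace generated by $v$ contains $\operatorname{im}A_1^n$. By Lemma 4, it is $\mathbb R^n$.

In the same way, Lemma 5 shows that the span of the rows $y^\top A_w$ contains the rows of $A_1^n$. It therefore contains the rows of every $A_1^nA_w$. Conversely, $y^\top$ is a multiple of $y^\top A_1^n$. Hence

$$\mathcal N(A)=\{x:y^\top A_wx=0\text{ for all }w\}.$$

A finite sum $\sum_wc_wA_wv$ thus lies in $\mathcal N(A)$ exactly when $\sum_wc_wf_{w'w}(A)=0$ for every word $w'$.

Now suppose that $A$ and $A'$ have the same $f_w$ for all $w$. Then

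$$A_wv+\mathcal N(A)\longmapsto A'_wv'+\mathcal N(A')$$

is a well-defined isomorphism of the two quotient spaces, and it intertwines the tuples. So the traces on the quotients agree. By Lemma 6, for nonempty words these are the traces on $\mathbb R^n$. ∎

### 4.4 Sufficiency

Finite $P$ is covered by [1], so let $P$ be infinite and assume item 1 and (2). If $P$ embeds in $\mathbb R$, sufficiency follows from Theorem 2, whose proof uses only Lemmas 1–4. It remains to treat $k\ge2$ and $P\subset\mathbb R^D$, where $D:=\delta_k(\mathbb S)$.

*Construction.* Each source component satisfies (2) on its own and contains an edge, so Section 4.3 applies to it. Choose a positive $A^0\in\mathbb S_A^k$ satisfying Lemmas 3–5. We also require, for each source component $C$, that the $C$-block of $A^0$ satisfy Lemma 7 and attain the maximum defining $\delta_k(C)$. Almost every positive tuple meets all these requirements.

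For each $C$, the common kernel in $\mathbb S_A^k$ of the differentials of the traces of the $C$-block has codimension $\delta_k(C)\ge D$. Choose an injective linear map $H:\mathbb R^D\to\mathbb S_A^k$ whose image meets each of these finitely many kernels only at $0$. Set

$$A(p):=A^0+Hp,$$

and let every $B_\ell$ be the constant matrix with all $\star$-entries equal to $1$. By rescaling, we may assume that $P$ lies in as small a ball around $0$ as the following steps require. By the inverse function theorem, the traces of each $C$-block then separate the points of $P$.

Let $\lambda_C(p)>0$ be the Perron root of the $C$-block of $A_1(p)$. It is a simple eigenvalue of $A_1(p)$. Because $C$ is a source component, the left eigenvector $y_C(p)$ is the left Perron vector of the block, extended by zeros. We normalize its entries to have sum one.

Let $v_C(p)\in\mathbb R^n$ be the right eigenvector with $y_C^\top v_C=1$. Its restriction to $C$ is the right Perron vector of the block. Both eigenvectors are continuous in $p$. The functions

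$$f^C_w(p):=y_C(p)^\top A_w(p)v_C(p)$$

are those of Section 4.3 for the $C$-block. By Lemma 7, they separate the points of $P$.

*Proof that $hv_C\in W$ for every $h\in C(P,\mathbb R)$.* Take small disjoint discs around the distinct eigenvalues of $A_1^0$. By Lemma 2, $W$ is invariant under $\Pi_C:=v_Cy_C^\top$. Consider the closed subspace

$$\mathcal I:=\{h\in C(P,\mathbb R):hv_C\in W\}.$$

By item 1, some control node has an edge into $C$. Let $b$ be the corresponding column of $B_1$. Then $\Pi_Cb=h_0v_C$, where $h_0:=y_C^\top b>0$. So $h_0\in\mathcal I$.

The identity

$$\Pi_CA_w(hv_C)=f_w^C\,h\,v_C$$

shows that $\mathcal I$ is stable under multiplication by every $f_w^C$. These real functions separate points and include $f^C_\varnothing=1$. By the Stone–Weierstrass theorem, the algebra they generate is dense in $C(P,\mathbb R)$. Since $h_0$ vanishes nowhere, $\mathcal I=C(P,\mathbb R)$.

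*Proof that $W=X$.* Let $y$ be any left eigenvector of $A_1^0$ with nonzero eigenvalue. By Lemma 3(b), its support contains a source component $C$, so it meets the support of $v_C(0)$. Lemma 5 gives $y^\top A_2^0v_C(0)\ne0$.

The subspace generated by all the vectors $v_C(0)$ therefore contains $\operatorname{im}(A_1^0)^n$. By Lemma 4, it is $\mathbb R^n$.

Choose $n$ functions of the form $A_wv_C$ whose values at $0$ form a basis. Their values form a basis at every $p$ in a small ball. Every $x\in X$ is then a combination of these functions with continuous coefficients. Each term $hA_wv_C=A_w(hv_C)$ lies in $W$. Hence $W=X$, and Lemma 1 completes the proof. ∎

## 5 Proof of Theorem 2

### 5.1 Choice of the switching signal

Read the subscripts of $A_j$ modulo $k$. For $A\in\mathbb S_A^k$ and real numbers $h_1,h_2,\dots$, put

$$\Phi_j:=e^{h_1A_1}\cdots e^{h_{j-1}A_{j-1}},\qquad F_j:=\Phi_j\operatorname{im}A_j^n,$$

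with $\Phi_1=I$. Let $\rho_N$ be the maximum of $\dim(F_1+\dots+F_N)$ over all $A$ and all real $h_j$. By analyticity, it is attained almost everywhere. Lemma 3 gives $\rho_1=r$.

We first show that $\rho_N=n$ for large $N$. Fix $A$ as in Lemma 4, and let $\Gamma$ be the group generated by all $e^{hA_\ell}$. The span of the spaces $g\operatorname{im}A_1^n$, $g\in\Gamma$, is invariant, so it is $\mathbb R^n$. Finitely many elements $g$ suffice to span it. Since the $h_j$ may be zero or negative, we can choose them so that each of these elements equals some $\Phi_j$ with $j\equiv1\pmod k$.

Next, $\Phi_{i+1}^{-1}(F_{i+1}+\dots+F_{i+N})$ is the sum $F_1+\dots+F_N$ formed from a cyclic shift of the tuple and from the numbers $h_{i+1},h_{i+2},\dots$. So any $N$ consecutive spaces $F_j$ span a space of dimension $\rho_N$, almost everywhere.

If $\rho_{N+1}=\rho_N$, it follows that each $F_{i+N+1}$ lies almost everywhere in the sum of the preceding $N$ spaces. The sequence $\rho$ is then constant from $N$ on. Hence it increases strictly until it reaches $n$, and

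$$\rho_N=n\qquad\text{for }N:=n-r+1.$$

Choose $A^0$ and positive $h_1,\dots,h_N$ such that $F_1+\dots+F_N=\mathbb R^n$ and every $A^0_\ell$ satisfies Lemma 3. Replacing $(A^0,h)$ by $(A^0/c,ch)$, we may assume that $\sum_jh_j=T$.

Let $\sigma$ use subsystem $j$ (mod $k$) on the $j$th interval *counted from the end*, and give that interval length $h_j$. This signal has at most $n-r$ switches.

### 5.2 Proof of controllability

By Lemma 3(b) and item 1, the support of each left eigenvector $y$ of $A^0_\ell$ with nonzero eigenvalue contains a node that receives an input. So we can choose $B^0\in\mathbb S_B$ with $y^\top B^0\ne0$ for all these eigenvectors.

Rescale $P$ into a short interval $[0,\eta]$, and set

$$A_\ell(p):=(1+p)A^0_\ell,\qquad B_\ell(p):=B^0.$$

Let $W_\ell$ be the space $W$ of subsystem $\ell$ alone. Take left and right eigenvectors $y,v$ of $A^0_\ell$ for a nonzero eigenvalue, with $y^\top v=1$. For small $\eta$, Lemma 2 applies to the constant projection $vy^\top$. Thus the complexification of $W_\ell$ contains $v$, and by invariance it contains every $(1+p)^iv$. The Weierstrass theorem gives

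$$C\big(P,\operatorname{im}(A_\ell^0)^n\big)\subseteq W_\ell .$$

Under $\sigma$, the state reached from $0$ at time $T$ is

$$\sum_{j=1}^N\Phi_j(p)z_j(p).$$

Here $\Phi_j(p)$ is formed from $A(p)$, and $z_j$ is the response from $0$ during the $j$th interval. The $z_j$ can be chosen independently. By Lemma 1, applied to one subsystem, $z_j$ ranges over a dense subset of $W_j$.

At $p=0$, the spaces $\Phi_j(p)\operatorname{im}(A_j^0)^n$ span $\mathbb R^n$. For small $\eta$, we can therefore select $n$ functions of the form $\Phi_j(p)\xi$, with constant $\xi\in\operatorname{im}(A_j^0)^n$, that form a basis at every $p\in P$. Expanding in this basis shows that the reachable subspace is dense in $X$.

Since $\sigma$ is fixed, a nonzero initial state only translates the reachable set. For finite $P$, a dense subspace is the whole space, so the controllability is exact.

### 5.3 Proof of the lower bounds

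Suppose that a signal with $N$ intervals controls an ensemble over an infinite $P$. Restrict to $q$ points, and let $(\hat A,\hat B)$ be one of the stacked subsystems.

Lemma 3 gives $\operatorname{rank}\hat A^n\le rq$. The columns of $\hat B,\dots,\hat A^{n-1}\hat B$ span at most $mn$ dimensions. So each interval contributes at most $rq+mn$ dimensions to the reachable space, and

$$nq\le N(rq+mn).$$

Letting $q\to\infty$ gives $N\ge n/r$.

For sharpness, take a directed path on $n-r+1$ state nodes with a self-loop at its first node. Add $r-1$ separate nodes with self-loops, and connect one control node to all nodes with self-loops. Disjoint cycles cover exactly $r$ nodes, and item 1 and (2) hold for $k\ge2$.

The path forms an ensemble on its own, in which cycles cover only one node. The bound just proved, applied to the path, gives $N\ge n-r+1$. ∎

## 6 Proof of Theorem 3

### 6.1 The graph formula

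We may assume that $G^\alpha=C$. Let $k\ge\Delta_{\rm in}+\Delta_{\rm out}$, so that $k\ge2$. Counting the edges that end in a set $V'$ gives $|V'|\le\Delta_{\rm out}|N^\alpha_{\rm in}(V')|$. Thus (2) holds for $C$, and in the same way for the reversed digraph.

*Almost every tuple is irreducible over $\mathbb C$.* Let $U$ be an invariant subspace and let $0\ne x\in U$. Lemma 4 for the transposed tuple gives $A_1^nA_wx\ne0$ for some $w$. So $U$ contains an eigenvector of $A_1$ with nonzero eigenvalue. By Lemmas 3 and 5 it contains all such eigenvectors, and by Lemma 4 it is $\mathbb C^n$.

Fix an irreducible $A$ at which the trace differentials have rank $\delta_k(C)$, and work over $\mathbb C$. Let $K$ be their common kernel in the space of sparse tuples, and put

$$\mathfrak g:=\{Y:[Y,A_\ell]\text{ has pattern }\mathbb S_C\text{ for all }\ell\}.$$

We claim that $K=\{([Y,A_\ell])_\ell:Y\in\mathfrak g\}$.

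The inclusion $\supseteq$ holds because traces are invariant under conjugation. For the converse, (T1) and the constant rank theorem show that the sparse tuples with the same traces as $A$ form, near $A$, a manifold with tangent space $K$. By (T2) and irreducibility, this manifold lies in the conjugation orbit of $A$. The tangent space of that orbit consists of the tuples $([Y,A_\ell])_\ell$, which proves the claim.

By Schur's lemma, only scalar matrices commute with all $A_\ell$. Therefore

$$\delta_k(C)=k\,e(C)-\dim K=k\,e(C)-\dim\mathfrak g+1 .$$

It remains to find $\mathfrak g$. Each zero position $(i,j)$ of the pattern imposes the equations

$$\sum_{s\in N_{\rm out}(j)}Y_{is}(A_\ell)_{sj}-\sum_{s\in N_{\rm in}(i)}(A_\ell)_{is}Y_{sj}=0,\qquad\ell=1,\dots,k.$$

Since $(i,j)$ is a zero position, the entries of the $A_\ell$ that appear here are distinct free variables. Each equation has at most $\Delta_{\rm in}+\Delta_{\rm out}\le k$ terms. So for almost every $A$, the coefficient matrix has full column rank, and the equations say exactly that all the displayed entries of $Y$ vanish.

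Thus $Y_{ab}$ is forced to vanish precisely when some node points to $b$ but not to $a$, or some node is an out-neighbor of $a$ but not of $b$. The remaining entries are free, and they are those satisfying (3). Hence $\dim\mathfrak g=\mu(C)$.

### 6.2 The algorithm

For $k\ge2n$, use the formula. Otherwise a tuple has $s=k\,e(C)\le2n^3$ free entries. Put $R:=(s+1)|C|^2$, and draw these entries independently and uniformly from $\{1,\dots,2sR\}$. Define

$$\xi_w:=(A_w,\partial_1A_w,\dots,\partial_sA_w)\in\mathbb R^R,$$

where $\partial_i$ is the derivative with respect to the $i$th free entry.

By the product rule, $\xi_{\ell w}=L_\ell\xi_w$ for a linear map $L_\ell$ that does not depend on $w$. So the span of all $\xi_w$ is the smallest subspace that contains $\xi_\varnothing$ and is invariant under every $L_\ell$.

Starting from $\xi_\varnothing$, apply the maps $L_\ell$ and keep only linearly independent vectors. This finds a basis after at most $kR$ applications, using words of length less than $R$. All integers that occur have polynomial length.

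Taking the traces of the last $s$ blocks of the basis vectors gives a spanning set for the $d\tau_w(A)$. We output its rank, which is at most $\delta_k(C)$. It equals $\delta_k(C)$ unless a fixed nonzero minor of degree at most $sR$ vanishes at the chosen point. By the Schwartz–Zippel lemma, this has probability at most $1/2$. ∎

## 7 Conclusions and Outlooks

We have extended the characterization of [1] from finite ensembles to ensembles over flat compact spaces, assuming $k\ge2$ when the dimension exceeds one. With one parameter, the condition that serves all finite ensembles also serves a continuum, and $n-r$ switches suffice. With several parameters, the only further obstruction is the number of independent traces on the source components.

Three questions are left unanswered here. We have no graph formula for $\delta_k(C)$ when $k<\Delta_{\rm in}+\Delta_{\rm out}$. For parameter spaces that are not flat, Theorem 1 leaves a gap between dimension at most $\delta_k(\mathbb S)$ and embeddability in $\mathbb R^{\delta_k(\mathbb S)}$. Finally, we have assumed, as in [1], that all subsystems share one pattern.
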